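\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{rema}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\ii}{\mathrm i}
\newcommand{\vep}{\varepsilon}
\newcommand{\av}{\mathrm{av}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\stp}[2]{\medskip\noindent{\sc Step #1.} {\it #2}}
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\begin{center}
{\large\bf How Much Validation Data Does Dimension Reduction Need?\\[.1cm]
Minimax Tests for Single-Index Errors-in-Variables Models}
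\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A parametric single-index regression with a smooth link is to be checked from $n$ observations with additive measurement error and $N\ge n$ validation observations. Koul, Xie and Zhu obtained a one-dimensional rate with $N$ of order $n$, assuming that calibration preserves the index structure. We determine what is possible without this assumption. Separation is measured between calibrated regression functions. The departure from the model has $q$ indices, and both the departure and the light-tailed design density have $s>q/2$ derivatives. The error vector has dimension $p\ge2$ and need only be continuous in $p-d$ directions, as when $d$ covariates are measured exactly. Suppose that $q\le d\le p$, and that the link is affine or the departure may involve a direction other than the null index. Then the minimax separation is of order
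$$n^{-2s/(4s+q)}+(nN)^{-s/(4s+d)},$$
up to a factor $\sqrt{\log n}$ when the indices are unknown. Thus, even with known indices, the rate is $d$-dimensional when $N$ is of order $n$, and the $q$-dimensional rate requires $N\gtrsim n^{1+2(d-q)/(4s+q)}$. The second term remains a lower bound, up to an arbitrarily small power of $n$, for every smooth link and every known smooth error law on $p-d\ge1$ covariates, provided one of them enters the departure. In contrast, if the whole error vector has a bounded density, our test attains the $q$-dimensional rate, up to the same logarithm, with $N=n$.
\end{abstract}

\section{Introduction}

Let a response $Y$, an unobserved covariate vector $X\in\R^p$ and its surrogate $W$ satisfy
\begin{equation}\label{model}
Y=\mu(X)+\vep,\qquad W=X+U.
\end{equation}
Here $X$, $U$ and $\vep$ are independent with unknown laws, and $U$ and $\vep$ have mean zero. We observe a primary sample $(y_i,w_i)$, $i\le n$, from the law of $(Y,W)$, and an independent validation sample $(\tilde x_i,\tilde w_i)$, $i\le N$, from the law of $(X,W)$. Some coordinates of $U$ may vanish. This is the common situation in which an error-prone exposure is accompanied by exactly recorded covariates; see Carroll, Ruppert, Stefanski and Crainiceanu (2006).

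For a known link $g$, write $g_\beta(x)=g(\beta^\top x)$. Let $\Theta\subset\R^p$ be compact, and let $\cB$ be a set of $p\times q$ matrices with orthonormal columns. The hypotheses are
\begin{align*}
H_0&:\ \mu=g_{\beta_0}\quad\text{for some }\beta_0\in\Theta,\\
H_1&:\ \mu(x)=g_{\beta_0}(x)+G(B^\top x)\quad\text{for some }\beta_0\in\Theta,\ B\in\cB\text{ and smooth }G.
\end{align*}
The calibration approach compares the two sides after conditioning on $W$. Accordingly, with $f_W$ the density of $W$, put
\begin{equation}\label{Dbeta}
D_\beta(w)=E[\mu(X)-g_\beta(X)\mid W=w]\,f_W(w).
\end{equation}
We measure the distance from $H_0$ by $\inf_{\beta\in\Theta}\|D_\beta\|_2$. The square of this norm is the functional estimated by the test of Zheng (1996), applied to the regression of $Y$ on $W$.

Without measurement error, the minimax separation against $s$-smooth functions of $p$ variables is $n^{-2s/(4s+p)}$ for $s\ge p/4$; see Guerre and Lavergne (2002) and Ingster and Suslina (2003). Guo, Wang and Zhu (2016) used index structure to reduce the effect of $p$. Under measurement error, lack-of-fit tests were given by Hall and Ma (2007) and Otsu and Taylor (2021), and with validation data by Song (2009).

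Koul, Xie and Zhu (2016), KXZ below, joined these two lines of work. When $N$ is of order $n$, their test detects local alternatives of size $(nh^{1/2})^{-1/2}$, where $h$ is a bandwidth. For $h=n^{-2/(4s+1)}$ this equals the one-dimensional rate $n^{-2s/(4s+1)}$. In their limit theory, increasing $N/n$ further lowers a variance and leaves the rate unchanged. They assume, however, that $E(Y|W)$ depends only on $\beta_0^\top W$ under $H_0$ and only on a few corresponding indices under $H_1$. For normal $X$ and $U$ such a reduction holds after a linear adjustment of $W$ (Li and Yin, 2007). It does not follow from (\ref{model}).

The purpose of this paper is to find how much of the dimension reduction survives when that assumption is dropped. The answer involves a number $d$, defined by assumption (U) in Section~3, which counts the directions in which the error is not required to be continuous. Let
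\begin{equation}\label{rate}
r(n,N)=n^{-2s/(4s+q)}+(nN)^{-s/(4s+d)}.
\end{equation}
Suppose that $N\ge n$, that $G$ and the density of $X$ have $s>q/2$ derivatives, and that the regularity conditions of Section~3 hold. There are three main results.

First, we construct a test that detects separation of order $r(n,N)$ when $\Theta$ and $\cB$ are finite, and of order $\sqrt{\log n}\,r(n,N)$ in general. If $U$ has a bounded density, then $d=0$, and the $q$-dimensional rate holds with $N=n$ whatever the form of $E(Y|W)$.

Second, let $p\ge2$ and $q\le d\le p$. Then no test improves on $r(n,N)$, provided that $g$ is affine or that the departure may involve a direction other than $\beta_0$. For $N$ of order $n$, the best rate is therefore no faster than $n^{-2s/(4s+d)}$. With no restriction on the error law, this is the classical $p$-dimensional rate, although the alternative may have only one, known, index. The curse of dimensionality can be removed, but this takes a validation sample of size $n^{1+2(d-q)/(4s+q)}$.

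Third, the second term of (\ref{rate}) does not depend on a special choice of error law or link. Let $1\le d<p$ covariates be measured exactly, let the others have any known smooth error density, for example a normal one, and let a mismeasured covariate enter the departure. Then $n^{-\eta}(nN)^{-s/(4s+d)}$ is a lower bound, up to a constant, for every $\eta>0$. So it is the exactly measured covariates that make the problem high dimensional.

Minimax testing in deconvolution was studied by Butucea (2007), and in instrumental variable regression by Breunig and Chen (2024). Marteau and Sapatinas (2017), Kroll (2019) and Schluttenhofer and Johannes (2020) treat sequence models in which an operator is observed with noise. Its singular vectors are known there, whereas the difficulty here is to learn the range of the calibration operator. Sang, Lin and Zhu (2026) give sufficient sizes for an auxiliary covariate sample in specification testing without measurement error.

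The work closest to ours is on likelihood-free hypothesis testing, where one must decide which of two simulated distributions produced a third sample. Huang and Meyn (2012) found a trade-off through the product of the sample sizes on large alphabets. Gerber and Polyanskiy (2024) determined it for smooth densities, and their product condition has the form of the second term in (\ref{rate}). Our Lemma~\ref{coins} is a version of their lower bound computation, and our statistic $V_2$ is related to their Ingster-type statistic. To our knowledge, three things are new here. The trade-off is forced within model (\ref{model}), even when the error law and the two competing regression functions are known. An infinite-dimensional class of alternatives only adds the first term of (\ref{rate}). Finally, additivity of the error replaces $p$ by $d$.

Section~2 builds the test. Section~3 lists the assumptions and states the upper and lower bounds. Section~4 describes the simplest least favourable example and tabulates some exponents. All proofs are in the Appendix.

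We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $\br{x}=(1+|x|^2)^{1/2}$, and $e_1$ for the first coordinate vector. The Fourier transform of $F$ is $\int F(x)e^{\ii t^\top x}dx$, and $\phi$ is the characteristic function of $U$. The positive constants $c$ and $C$ may change from line to line. They depend only on quantities that are held fixed, and never on $n$ or $N$.

\section{Methodology development}

\subsection{Test construction: two rounds of calibration}

Fix $\beta,\beta'\in\Theta$ and $B'\in\cB$. We first construct a \emph{basic test} of $g_\beta$ against the functions $g_{\beta'}(x)+G(B'^\top x)$. Put $r=r(n,N)$ and $T=r^{-1/s}$. Take disjoint parts $\cS_1,\cS_2$ of the primary sample, each of size $\lfloor n/2\rfloor$, and disjoint parts $\cV_0,\dots,\cV_4$ of the validation sample, each of size $N'=\lfloor N/5\rfloor$. Write $\av$ for an average over a part, and let
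$$\hat\phi_l(t)=\av_{\cV_l}\,e^{\ii t^\top(\tilde w_i-\tilde x_i)}.$$
The test has three ingredients.

\medskip\noindent 1). {\it Frequency selection.} Following Neumann (1997), we discard the frequencies at which the estimate of $\phi$ is below its noise level. Let
$$\Omega=\{t:\ |t|\le T,\ |\hat\phi_0(t)|\ge2\tau\},\qquad \tau^2=4p\log N/N'.$$
Let $\mathbb H$ be the space of complex square integrable functions on $\Omega$, extended by zero. It is a real Hilbert space under $\br{u,v}=(2\pi)^{-p}\,\mathrm{Re}\int u\bar v$. We write $\|\cdot\|$ for the corresponding norm, also for functions on all of $\R^p$.

\medskip\noindent 2). {\it Calibration of a dictionary.} For $z\in\Z^q$, let $\psi_{zj}$, $j\in\Z^q$, be the real tensor product trigonometric orthonormal basis on the cube $z+[-1,1]^q$, extended by zero. Let $\Psi(x)\in\R^J$ have the components
\begin{equation}\label{dict}
g_{\beta'}(x)-g_\beta(x)\qquad\text{and}\qquad
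\br{z}^q\br{j}^{-s}\psi_{zj}(B'^\top x),\quad \br{z}^2\br{j}\le T.
\end{equation}
Define linear maps $A,\hat A_3,\hat A_4:\R^J\to\mathbb H$ by
\begin{align*}
(A\lambda)(t)&=\phi(t)\,E[\lambda^\top\Psi(X)e^{\ii t^\top X}]=E[\lambda^\top\Psi(X)e^{\ii t^\top W}],\\
(\hat A_l\lambda)(t)&=\hat\phi_l(t)\,\av_{\cV_l}\,\lambda^\top\Psi(\tilde x_i)e^{\ii t^\top\tilde x_i},\qquad l=3,4.
\end{align*}
Thus $A$ calibrates the dictionary. Its estimator combines every covariate in $\cV_l$ with every error in $\cV_l$. This device is known from density estimation for sums (Frees, 1994; Schick and Wefelmeyer, 2004). Together with 1), it bounds the variance by a multiple of $T^d/N$ instead of $T^p/N$.

\medskip\noindent 3). {\it Test statistics.} The Fourier transform of $D_\beta$ is estimated on $\Omega$, without bias, by
$$\hat D_l(t)=\av_{\cS_l}\,y_ie^{\ii t^\top w_i}-\av_{\cV_l}\,g_\beta(\tilde x_i)e^{\ii t^\top\tilde w_i},\qquad l=1,2.$$
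Let $\Pi$ be the orthogonal projection onto the range of $\hat A_3$, and put $\Gamma=(I-\Pi)\hat A_4$, with adjoint $\Gamma^*$. Define
\begin{equation}\label{stats}
V_1=\br{\Pi\hat D_1,\Pi\hat D_2},\qquad V_2=|\Gamma^*\hat D_1|.
\end{equation}
The basic test rejects when $\max(V_1,V_2)>C_0r^2$, with $C_0$ as in Proposition~\ref{basic}.

The statistic $V_1$ is a quadratic statistic in at most $J$ estimated directions. As in KXZ, separate parts of the validation sample are used in its two factors to avoid a bias. The estimated directions may miss nearly all of the signal, and $V_2$ looks for the part that they miss. Since $\Gamma=(I-\Pi)(\hat A_4-\hat A_3)$, the size of $\Gamma$ is controlled by the estimation error alone, however large $A$ is. For this reason the two terms in (\ref{rate}) do not interact.

\subsection{Unknown $B$ and $\beta$}

The indices need not be well identified under our assumptions, so we search over them. Let $\Theta_n\subset\Theta$ and $\cB_n\subset\cB$ be $1/n$-nets of minimal size. For an error probability $\alpha\in(0,1)$, put
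$$m=\big\lceil8\log\{2\,\#\Theta_n\,\#\cB_n/\alpha\}\big\rceil.$$
Form $m$ disjoint blocks, each with $\lfloor n/m\rfloor$ primary and $\lfloor N/m\rfloor$ validation observations. Run the basic tests in each block, with these sizes in place of $n$ and $N$. The \emph{final test} rejects $H_0$ if, for every $\beta\in\Theta_n$, there is a pair $(\beta',B')\in\Theta_n\times\cB_n$ whose basic test rejects in more than half of the blocks.

\section{Minimax separation rates}

Fix integers $1\le q\le p$, $0\le d\le p$ and $s>q/2$, nonempty sets $\Theta$ and $\cB$ as in Section~1, and constants $k\ge0$, $\kappa\ge2k+2s+3p$, $M>0$ and $\alpha\in(0,1)$.

\medskip\noindent{\bf Assumptions:}

\smallskip\noindent (g). The link $g$ is infinitely differentiable, and $\sup_u\br{u}^{-k}|g^{(l)}(u)|<\infty$ for every $l\ge0$.

\smallskip\noindent (f). $X$ has a density $f$ whose partial derivatives of orders $0,\dots,s$ are continuous and bounded in absolute value by $M\br{x}^{-\kappa}$.

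\smallskip\noindent (G). The partial derivatives of $G$ of orders $0,\dots,s$ are continuous and bounded in absolute value by $M$.

\smallskip\noindent (e). $E\vep^2\le M$.

\smallskip\noindent (U). $\int_{|t|\le T}|\phi(t)|^2dt\le MT^d$ for all $T\ge1$.

\begin{rema}\label{remU}
{\rm Assumption (g) covers polynomial, logistic and probit links. For $d=p$ and large $M$, every error law satisfies (U). More generally, let $U=(U',U'')$, where $U'\in\R^{p-d}$ has a square integrable density $f_{U'}$ and $U''$ is arbitrary. For fixed $t''$, the function $\phi(\cdot,t'')$ is the Fourier transform of a function bounded in modulus by $f_{U'}$. By Plancherel's identity, (U) holds with $M=2^d(2\pi)^{p-d}\|f_{U'}\|_2^2$. No lower bound on $|\phi|$ is imposed.}
\end{rema}

Assumption (g) is in force throughout. Let $\mathcal P_0$ be the set of models (\ref{model}) that satisfy $H_0$, (f), (e) and (U). Let $\mathcal P_1(\rho)$ be the set of those that satisfy $H_1$, (f), (G), (e), (U) and $\inf_{\beta\in\Theta}\|D_\beta\|_2\ge\rho$. The minimax separation $\rho^*(n,N)$ is the infimum of all $\rho>0$ for which some test has
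$$\sup_{\mathcal P_0}P(\text{reject})+\sup_{\mathcal P_1(\rho)}P(\text{accept})\le\alpha.$$
A supremum over the empty set is taken to be zero.

\subsection{Upper bound}

We begin with the behaviour of the basic test.

\begin{prop}\label{basic}
There are constants $C_0,C_1,n_0$ such that the following hold for $N\ge n\ge n_0$, under (f), (e) and (U), for all $\beta_0,\beta,\beta'\in\Theta$ and $B,B'\in\cB$.\\
{\rm(1)}. If $\mu=g_{\beta_0}$ and $|\beta-\beta_0|\le1/n$, the basic test rejects with probability at most $1/4$.\\
{\rm(2)}. Suppose that $\mu(x)=g_{\beta_0}(x)+G(B^\top x)$, that (G) holds, and that $|\beta'-\beta_0|\le1/n$ and $|B'-B|\le1/n$. If $\|D_\beta\|_2\ge C_1r(n,N)$, the basic test rejects with probability at least $3/4$.
\end{prop}

\begin{theo}\label{upper}
For all $N\ge n\ge2$,
$$\rho^*(n,N)\le C\sqrt{\log n}\;r(n,N).$$
If $\Theta$ and $\cB$ are finite, then $\rho^*(n,N)\le Cr(n,N)$. For large $n$, the final test attains these bounds.
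\end{theo}

When $d\le q$ and $N\ge n$, the first term of (\ref{rate}) is the larger one. In particular, if $U$ has a bounded density, the $q$-dimensional rate requires neither an index form for $E(Y|W)$ nor a validation sample larger than the primary one.

\subsection{Lower bounds}

The exact lower bound uses one more condition. It holds automatically if $q\ge2$, or if $p\ge2$ and the direction of the departure is unrestricted.

\smallskip\noindent (B). Either $g$ is affine, or there are $\beta_0\in\Theta$ and $B\in\cB$ such that some column of $B$ is not a multiple of $\beta_0$.

\begin{theo}\label{lower}
Suppose that $p\ge2$, $q\le d\le p$, (B) holds and $M$ is sufficiently large. Then, for all $N\ge n\ge2$,
$$\rho^*(n,N)\ge c\big\{n^{-2s/(4s+q)}+(nN)^{-s/(4s+d)}\big\}.$$
The second term is already a lower bound in a submodel with one error law, one null regression function and one alternative regression function, none of which depends on $n$ or $N$.
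\end{theo}

\begin{coro}\label{cor}
Under the conditions of Theorem~\ref{lower}, let $\Theta$ and $\cB$ be finite and $N\ge n$. Then $\rho^*(n,N)\asymp r(n,N)$. In particular:\\
{\rm(i)}. If $N=O(n)$, then $\rho^*(n,N)\asymp n^{-2s/(4s+d)}$, for every $q\le d$.\\
{\rm(ii)}. $\rho^*(n,N)=O(n^{-2s/(4s+q)})$ if and only if $N\gtrsim n^{1+2(d-q)/(4s+q)}$.
\end{coro}

\begin{rema}
{\rm The first term in Theorem~\ref{lower} is proved with a single law of $(X,U)$. Conversely, anyone who knows that law can simulate a validation sample of any size. Hence part (ii) gives the size at which validation data become as useful, in the worst case, as knowledge of the calibration. For $d>q$, it is not enough that $N/n\to\infty$.}
\end{rema}

The error law in the proof of Theorem~\ref{lower} is specially chosen, and its characteristic function has zeros. The next result applies to any fixed smooth error law and does not need (B).

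\begin{theo}\label{fixed}
Let $1\le d<p$. Fix the law of $U=(U',0)$, where $U'\in\R^{p-d}$ has mean zero and a smooth bounded density with integrable partial derivatives of all orders. Suppose that some $B\in\cB$ has a nonzero entry in its first $p-d$ rows, and that $M$ is sufficiently large. Let $\rho_U^*(n,N)$ be the minimax separation when both hypotheses are restricted to this error law. For every $\eta>0$ there is $c_\eta>0$ such that
$$\rho^*_U(n,N)\ge c_\eta\,n^{-\eta}(nN)^{-s/(4s+d)},\qquad N\ge n\ge2.$$
\end{theo}

By Theorem~\ref{upper}, this exponent is sharp for $n\le N\le n^{1+2(d-q)/(4s+q)}$. Theorem~\ref{fixed} includes normal errors, for which $D_\beta=0$ is equivalent to $\mu(X)=g_\beta(X)$ almost surely. The slow rate is therefore not caused by a failure of identification.

Finally, suppose that $N<n$. Discarding primary observations gives $\rho^*(n,N)\le\rho^*(N,N)$. Without further conditions on the link, nothing better is possible.

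\begin{prop}\label{small}
Let $q=1\le d<p$, $g=\sin$, $\Theta=\{2\pi e_1\}$ and $\cB=\{e_1\}$, and let $M$ be sufficiently large. Then $\rho^*(n,N)\asymp N^{-2s/(4s+d)}$, uniformly in $n\ge N\ge2$.
\end{prop}

\begin{rema}
{\rm These lower bounds are uniform over a class of designs. They do not contradict the limit theorems of KXZ, which concern a fixed design with index calibration. We do not determine the exact logarithmic cost of unknown indices, the exact rate for $d<q$, or the rate for a general link when $N<n$.}
\end{rema}

\section{An example and numerical values}

The mechanism behind the lower bounds is easiest to see when only $X_1$ is mismeasured, so that $d=p-1$. Let the two regression functions be
$$\mu(x)=x_1\qquad\text{and}\qquad\mu(x)=x_1+a\sin(2\pi Lx_1),$$
with constants $a$ and $L$. The alternative is of the same kind as the periodic one in the first simulation study of KXZ. Let $\omega$ be the density chosen in Section~5.3, let $U_1$ have density $\omega$, and let $X$ have density
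$$\omega(x_1)\cdots\omega(x_p)\,\{1+\theta(x_2,\dots,x_p)\sin(2\pi Lx_1)\},$$
where $\theta$ is small and smooth. Step~5.5 below shows that the two calibrated regression functions are
$$E(Y|W)=\tfrac12W_1\qquad\text{and}\qquad E(Y|W)=\tfrac12W_1+\tfrac a2\,\theta(W_2,\dots,W_p).$$
Calibration has turned a known function of $X_1$ into an unknown function of the other $d$ covariates. A function $\theta$ of size $\rho$ can carry $K\asymp\rho^{-d/s}$ independent signs. A test must check whether the signs suggested by the primary sample agree with those suggested by the validation sample. Lemma~\ref{coins} shows that this requires $nN\rho^4\gtrsim K$.

The table evaluates Corollary~\ref{cor} for a linear link, $s=2$, $q=1$ and $p=8$, the largest dimension simulated by KXZ. Its entries are computed from (\ref{rate}); they are not simulation results.

\begin{center}
\small\renewcommand{\arraystretch}{1.3}
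\begin{tabular}{l|ccccc}
\hline
$d$ & 1 & 2 & 4 & 7 & 8\\ \hline
Rate when $N\asymp n$ & $n^{-4/9}$ & $n^{-2/5}$ & $n^{-1/3}$ & $n^{-4/15}$ & $n^{-1/4}$\\
Size $N$ needed for $n^{-4/9}$ & $n$ & $n^{11/9}$ & $n^{5/3}$ & $n^{7/3}$ & $n^{23/9}$\\ \hline
\end{tabular}
\end{center}

\section{Appendix. Proofs}

Section~5.1 proves the upper bound, and Section~5.2 an information inequality. Section~5.3 constructs the least favourable models. The lower bounds are deduced in Sections~5.4 and~5.5.

\subsection{Proofs of Proposition~\ref{basic} and Theorem~\ref{upper}}

Take $n_0\ge5$ so large that $T\ge1$. The definition of $r$ and the inequality $N\ge n$ give
\begin{equation}\label{bal}
\frac1n\le\frac{T^{q/2}}n\le r^2,\qquad \frac{T^d}{nN}\le r^4,\qquad \tau^2\le Cr^2,\qquad T\le N.
\end{equation}
Put $H(x)=\br{x}^{k+q}$. By (f), the function $H^2f$ is bounded and integrable, uniformly over the model. Write $\Delta=\mu-g_\beta$. The Fourier transform of $D_\beta$ is
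$$\cD(t)=\phi(t)E[\Delta(X)e^{\ii t^\top X}],$$
and $\|\cD\|=\|D_\beta\|_2\le\|\Delta f\|_2$. Let $D\in\mathbb H$ be the restriction of $\cD$ to $\Omega$.

\stp{5.1}{We have $J\le CT^q$ and $|\Psi|\le CH$. In case (2), there is a nonrandom $\lambda\in\R^J$ with $|\lambda|\le C$ and $\|D-A\lambda\|\le Cr$.}

\smallskip\noindent{\it Proof:} By (\ref{dict}), $J\le1+C\sum_z(T/\br z^2)^q\le CT^q$. Each point of $\R^q$ lies in at most $3^q$ of the cubes, the $\psi_{zj}$ are uniformly bounded, and $\sum_j\br j^{-2s}<\infty$ because $s>q/2$. Hence $|\Psi|\le CH$.

Let $\chi$ be smooth with compact support in $(-1,1)^q$ and $\sum_z\chi(\cdot-z)=1$. Let $G_{zj}$ be the coefficients of $\chi(\cdot-z)G$ in the basis $(\psi_{zj})_j$. By (G) and Parseval's identity, $\sum_j\br j^{2s}G_{zj}^2\le C$ for every $z$. Let $G_T$ be the sum of $G_{zj}\psi_{zj}$ over the pairs with $\br z^2\br j\le T$. The terms omitted from cube $z$ have total squared $L^2$ norm at most $C(\br z^2/T)^{2s}$. Therefore
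\begin{equation}\label{approx}
\int(G-G_T)^2(u)\,\br u^{-4s-2q}du\le CT^{-2s}\sum_z\br z^{-2q}\le Cr^2.
\end{equation}
Let $\lambda$ have first component $1$ and further components $\br z^{-q}\br j^sG_{zj}$. Then $|\lambda|\le C$, and
$$(\Delta-\lambda^\top\Psi)(x)=(g_{\beta_0}-g_{\beta'})(x)+\{G(B^\top x)-G(B'^\top x)\}+(G-G_T)(B'^\top x).$$
The first two terms are bounded by $CH(x)/n$. For the third, use (\ref{approx}) and the bound $f(x)^2\le C\br{B'^\top x}^{-4s-2q}\br x^{-p}$. The last factor has a bounded integral over the $p-q$ directions orthogonal to $B'$. Thus $\|(\Delta-\lambda^\top\Psi)f\|_2\le Cr$. Plancherel's identity and $|\phi|\le1$ finish the proof. \done

\stp{5.2}{The Lebesgue measure of $\Omega$ satisfies $E|\Omega|\le CNT^d$. Moreover, $E\|\cD-D\|^2\le Cr^2$.}

\smallskip\noindent{\it Proof:} Hoeffding's inequality, applied to the real and imaginary parts, gives
$$P(|\hat\phi_0(t)-\phi(t)|\ge\tau)\le4e^{-N'\tau^2/4}=4N^{-p}.$$
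So, for $|t|\le T$,
$$P(t\in\Omega)\le\tau^{-2}|\phi(t)|^2+4N^{-p},\qquad |\phi(t)|^2P(t\notin\Omega)\le9\tau^2+4N^{-p}.$$
The first claim follows by integration, using (U) and $T\le N$. The derivatives of $\Delta f$ up to order $s$ have bounded $L^2$ norms. Hence the frequencies $|t|>T$ contribute at most $CT^{-2s}=Cr^2$ to $E\|\cD-D\|^2$. The other frequencies contribute at most $(9\tau^2+4N^{-p})\|\Delta f\|_2^2\le Cr^2$. \done

\stp{5.3}{Given $\cV_0$, the estimators $\hat D_1,\hat D_2,\hat A_3,\hat A_4$ are independent, with means $D,D,A,A$. For fixed $v\in\mathbb H$ and $\lambda\in\R^J$,
\begin{equation}\label{weak}
\Var(\br{\hat D_l,v}\mid\cV_0)\le\frac{C\|v\|^2}n,\qquad
\Var(\br{\hat A_l\lambda,v}\mid\cV_0)\le\frac{C|\lambda|^2\|v\|^2}N.
\end{equation}
The Hilbert--Schmidt norm of $\Gamma$ satisfies $E\|\Gamma\|_{\HS}^2\le CT^d/N$.}

\smallskip\noindent{\it Proof:} The four estimators use disjoint data. The estimator $\hat A_l$ is unbiased because the covariates and the errors in $\cV_l$ are independent. Put $\check v(w)=\br{e^{\ii(\cdot)^\top w},v}$. By Plancherel's identity, $\|\check v\|_2\le\|v\|$. Conditioning on $U$ gives
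$$E[H(X)^2\check v(X+U)^2]\le\sup(H^2f)\,\|v\|^2.$$
Since $E(Y^2|X,U)+g_\beta(X)^2\le CH(X)^2$ and $N\ge n$, the first bound in (\ref{weak}) follows.

Let $F(t)=E[\Psi(X)e^{\ii t^\top X}]$, and let $\hat F$ be its empirical version on $\cV_l$. Then $\int|F|^2\le C$, $E|\hat F(t)-F(t)|^2\le C/N$ and $E|\hat\phi_l(t)-\phi(t)|^2\le C/N$. On $\Omega$,
\begin{equation}\label{dec}
(\hat A_l-A)\lambda=\hat\phi_l\,\lambda^\top(\hat F-F)+(\hat\phi_l-\phi)\,\lambda^\top F.
\end{equation}
Condition on the errors in $\cV_l$, and put $v_1=\overline{\hat\phi_l}\,v$. The inner product of the first term with $v$ is a centred average of the variables $\lambda^\top\Psi(\tilde x_i)\check v_1(\tilde x_i)$. Its second moment is at most $C|\lambda|^2\|v\|^2/N$, because $\|v_1\|\le\|v\|$. The second term in (\ref{dec}) has expected squared norm at most $C|\lambda|^2/N$. This proves the second bound in (\ref{weak}).

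Summing the squared norms in (\ref{dec}) over the coordinate vectors $\lambda$ gives
\begin{align*}
E(\|\hat A_l-A\|_{\HS}^2\mid\cV_0)&\le\frac CN\int_\Omega\Big(|\phi|^2+\frac1N+|F|^2\Big)dt\\
&\le\frac CN\Big(T^d+\frac{|\Omega|}N+1\Big).
\end{align*}
By Step~5.2, the expectation is at most $CT^d/N$. Finally, $(I-\Pi)\hat A_3=0$, so $\|\Gamma\|_{\HS}\le\|\hat A_4-\hat A_3\|_{\HS}$. \done

\medskip\noindent{\it Proof of Proposition~\ref{basic}.} Given $\cV_0$ and $\cV_3$, the vectors $\Pi\hat D_1$ and $\Pi\hat D_2$ are independent. They lie in a space of dimension at most $J$, and their covariance operators are bounded by $(C/n)I$. Hence $V_1$ has conditional mean $\|\Pi D\|^2$, and its conditional variance is at most
\begin{equation}\label{V1}
C\|\Pi D\|^2/n+CJ/n^2\le Cr^2(\|\Pi D\|^2+r^2).
\end{equation}
Given $\cV_0$, the map $\Gamma$ is independent of $\hat D_1$. Apply (\ref{weak}) to each of its columns. By (\ref{bal}),
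\begin{equation}\label{V2}
E|\Gamma^*(\hat D_1-D)|^2\le\frac Cn\,E\|\Gamma\|^2_{\HS}\le\frac{CT^d}{nN}\le Cr^4.
\end{equation}

In case (1), $\|D\|\le\|\Delta f\|_2\le C/n$. Thus $E|\Gamma^*D|^2\le CT^d/(n^2N)\le Cr^4$. With (\ref{V1}) and (\ref{V2}), this gives $EV_1^2+EV_2^2\le Cr^4$. Markov's inequality proves (1) for a suitable $C_0$.

In case (2), put $v=(I-\Pi)D$, which depends only on $\cV_0$ and $\cV_3$. With $\lambda$ from Step~5.1,
$$|\lambda|V_2\ge\br{\Gamma\lambda,\hat D_1}=\br{A\lambda,v}+\br{(\hat A_4-A)\lambda,v}+\lambda^\top\Gamma^*(\hat D_1-D).$$
Here $\br{A\lambda,v}\ge\|v\|^2-Cr\|v\|$, since $\br{D,v}=\|v\|^2$. By Step~5.2, (\ref{V1}), (\ref{weak}) and (\ref{V2}), there is a constant $C$, not depending on $C_1$, such that each of the following has probability at least $15/16$:
\begin{gather*}
\|\cD-D\|\le Cr,\qquad V_1\ge\|\Pi D\|^2-Cr(\|\Pi D\|+r),\\
|\br{(\hat A_4-A)\lambda,v}|\le Cr\|v\|,\qquad|\Gamma^*(\hat D_1-D)|\le Cr^2.
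\end{gather*}
When all four hold, we have
$$|\lambda|V_2\ge\|v\|^2-Cr(\|v\|+r),\qquad \|\Pi D\|+\|v\|\ge\|D\|\ge(C_1-C)r.$$
One of $\|\Pi D\|$ and $\|v\|$ is then at least $(C_1-C)r/2$. For large $C_1$, the corresponding statistic exceeds $C_0r^2$. \done

\medskip\noindent{\it Proof of Theorem~\ref{upper}.} The nets have size polynomial in $n$, so $m\le C\log n$. If $\Theta$ and $\cB$ are finite, then $m\le C$. Since $\|D_\beta\|_2\le C$ throughout the model, $\rho^*$ is bounded, and we may assume that $\lfloor n/m\rfloor\ge n_0$. By Hoeffding's inequality, if $m$ independent tests each err with probability at most $1/4$, then at least half of them err with probability at most $e^{-m/8}$.

Under $H_0$, choose $\beta\in\Theta_n$ within $1/n$ of $\beta_0$. Proposition~\ref{basic}(1) and a union bound over $(\beta',B')$ show that the final test rejects with probability at most $\alpha/2$. Under $\mathcal P_1(\rho)$, choose $(\beta',B')$ in the nets within $1/n$ of $\beta_0$ and $B$. If $\rho\ge C_1r(\lfloor n/m\rfloor,\lfloor N/m\rfloor)$, then Proposition~\ref{basic}(2) and a union bound over $\beta$ show that it accepts with probability at most $\alpha/2$. It remains to note that $r(\lfloor n/m\rfloor,\lfloor N/m\rfloor)\le C\sqrt m\,r(n,N)$. \done

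\subsection{An information inequality}

The following lemma is of the type used by Huang and Meyn (2012) and Gerber and Polyanskiy (2024). We prove the form that we need.

\begin{lemm}\label{coins}
Let $P$ and $R$ be probability measures. Let $u_1,\dots,u_K$ be functions with disjoint supports such that $|u_j|\le1$, $\int u_j\,dP=0$ and $\int u_j^2\,dP\le\epsilon$. Let $v_1,\dots,v_K$ satisfy the same conditions with respect to $R$. For $\xi$ uniform on $\{-1,1\}^K$, put $P_\xi=(1+\sum_j\xi_ju_j)P$ and $R_\xi=(1+\sum_j\xi_jv_j)R$. Then, for $n\ge1$ and $N\ge0$, the Kullback--Leibler divergence satisfies
$$\mathrm{KL}\Big(E_\xi[P_\xi^N\otimes R_\xi^n]\ \Big\|\ E_\xi[P_\xi^N]\otimes R^n\Big)\le K\epsilon^2\big(n^2/2+2nN\big).$$
\end{lemm}

\noindent{\it Proof:} The first $N$ observations have the same law under both measures. Their likelihood factorizes over $j$, because the supports are disjoint. Given these observations, the signs are therefore independent. Let $\bar\xi_j$ be their conditional means.

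Fix all signs except $\xi_j$, and let $p_\pm$ be the densities of $P_\xi^N$ for $\xi_j=\pm1$. By the factorization, $\bar\xi_j=(p_+-p_-)/(p_++p_-)$. Given the other signs, its second moment is
\begin{align*}
\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}&\le\int(\sqrt{p_+}-\sqrt{p_-})^2\\
&\le N\int\big(\sqrt{1+u_j}-\sqrt{1-u_j}\big)^2dP\le2N\epsilon.
\end{align*}
The middle inequality is the subadditivity of the squared Hellinger distance. Thus $E\bar\xi_j^2\le2N\epsilon$.

Now condition on the first $N$ observations. Let $\chi^2$ be the chi-squared divergence of the posterior mixture of $R_\xi^n$ from $R^n$. Put $\epsilon_j=\int v_j^2dR$, and let $\xi,\xi'$ be independent draws from the posterior. Then
\begin{align*}
1+\chi^2=E\Big(1+\sum_j\xi_j\xi_j'\epsilon_j\Big)^n
&\le\prod_j\big\{\cosh(n\epsilon_j)+\bar\xi_j^2\sinh(n\epsilon_j)\big\}\\
&\le\exp\Big(Kn^2\epsilon^2/2+n\epsilon\sum_j\bar\xi_j^2\Big),
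\end{align*}
by $\cosh x\le e^{x^2/2}$ and $\tanh x\le x$. By the chain rule, the divergence in the lemma is at most $E\log(1+\chi^2)$. The result follows. \done

\subsection{The least favourable models}

In this subsection $p\ge2$ and $d\ge1$. The construction has two positive integer parameters $L\le T$; this $T$ is unrelated to the one in Section~2. The constants do not depend on $L$, $T$ or $M$.

\medskip\noindent{\it Coordinates.} We choose $\beta_0\in\Theta$ and a multiple $\gamma$ of a column of some $B\in\cB$, and arrange that $\gamma_1=1$.

For Theorem~\ref{fixed}, it suffices to permute the first $p-d$ coordinates. For Theorem~\ref{lower} we rotate the coordinates, which changes only the constant in (f). If $g$ is affine, let $e_1$ be a column of $B$. Otherwise take the column given by (B), and let $e_1$ be the direction of its component orthogonal to $\beta_0$. In both cases of Theorem~\ref{lower}, $g_{\beta_0}(x)$ is affine in $x_1$, with a constant slope $c_0$.

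\medskip\noindent{\it A band-limited density.} Let $\omega$ be an even, strictly positive Schwartz density on $\R$ whose Fourier transform vanishes outside $[-1,1]$. To obtain one, square the Fourier transform of a nonzero real even $C^\infty$ function supported in $[-1/2,1/2]$, normalize, and convolve with a normal density.

If $F$ has integrable derivatives of orders $0,\dots,l$ on $\R$, with $l\ge2$, Poisson summation gives
\begin{equation}\label{poisson}
\Big|\frac1L\sum_{j\in\Z}F(x+j/L)-\int F\Big|\le\sum_{j\ne0}\Big|\int F(u)e^{2\pi\ii Lju}du\Big|\le L^{-l}\int|F^{(l)}|.
\end{equation}
The middle term is zero if the Fourier transform of $F$ vanishes outside $(-2\pi L,2\pi L)$. In particular, the integral of a $1/L$-periodic function against $\omega$ equals its average over a period.

\medskip\noindent{\it Bumps.} Fix $\Phi\in C_c^\infty((0,1)^d)$ such that $\varphi=\partial_d^{s+1}\Phi$ is nonzero and $|\varphi|\le1$. For $j\in\{0,\dots,T-1\}^d$ and signs $\xi_j$, put
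\begin{equation}\label{bumps}
\theta_j(z)=T^{-s}\varphi(Tz-j),\qquad\theta_\xi=\sum_j\xi_j\theta_j.
\end{equation}
The $K=T^d$ bumps have disjoint supports in $(0,1)^d$. The derivatives of $\theta_\xi$ of order $l\le s$ are bounded by $CT^{l-s}$. Also, $\theta_\xi$ is the derivative of order $s+1$, in the last variable, of a smooth function that is supported in $(0,1)^d$ and bounded by $CT^{-2s-1}$.

\medskip\noindent{\it The error law and the periodic functions.} Put $h=1/(2L)$. There are two cases.

(a). If $d<p$, let $S(u)=\sin(2\pi u)$, $b(u)=1$ and $z(x)=(x_{p-d+1},\dots,x_p)$. Let $U=(U',0)$. For Theorem~\ref{fixed}, $U'$ has the given density $f_{U'}$. For Theorem~\ref{lower}, its coordinates are independent with density $\omega$.

(b). If $d=p$, let $S$ be smooth, with $|S|\le1$, $S(u+1/2)=-S(u)$ and $S=1$ on $[1/8,3/8]$. Let $b\ge0$ be smooth with period $1/2$ and $\int_0^1b=1$, and let it vanish on $[0,1/2]\setminus[1/8,3/8]$. Let $z(x)=(2Lx_1\bmod1,x_2,\dots,x_p)$. Let $U=U_1e_1$, where $P(U_1=jh)=h\omega(jh)$ for $j\in\Z$. These probabilities sum to one by (\ref{poisson}), with $2L$ in place of $L$.

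In both cases write
$$S_L(x)=S(L\gamma^\top x),\quad b_L(x)=b(L\gamma^\top x),\quad\vartheta_j=\theta_j\circ z,\quad\vartheta_\xi=\theta_\xi\circ z.$$
All of these functions are smooth. The shift $x\mapsto x+he_1$ changes the sign of $S_L$ and leaves the others unchanged. Moreover,
\begin{equation}\label{inv}
\vartheta_j(x+U)=\vartheta_j(x)\quad\text{almost surely}.
\end{equation}
Let $\nu$ be the law of $S(V)$ when $V$ has density $b$ on $[0,1]$. It is symmetric, and its second moment is at least $1/2$.

\medskip\noindent{\it The hypotheses.} Put $a=L^{-s}$ and
$$f_0(x)=b_L(x)\prod_{i=1}^p\omega(x_i),\qquad f_\xi=(1+\vartheta_\xi S_L)f_0.$$
Integrating first over $x_1$ shows that $\int f_0=1$ and $\int\vartheta_jS_Lf_0=0$. So $f_\xi$ is a density. Let $\vep^0$ have density $\omega$ and let $\sigma'$ have law $\nu$, with $X,U,\vep^0,\sigma'$ independent. The null and alternative models both have design $f_\xi$ and the error law above. They are
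\begin{equation}\label{hyp}
\begin{array}{lll}
\text{null:}&\mu=g_{\beta_0},&\vep=\vep^0+a\sigma';\\[.1cm]
\text{alternative:}&\mu=g_{\beta_0}+aS_L,\quad&\vep=\vep^0.
\end{array}
\end{equation}
The departure $aS_L$ has the form $G(B^\top x)$, and the derivatives of $G$ up to order $s$ are bounded by $C$. Assumption (e) is clear, and (U) follows from Remark~\ref{remU}. In case (a), the derivatives of $\vartheta_\xi S_L$ up to order $s$ are bounded by $C$, because $L\le T$. Hence all the assumptions hold for some $M$ that does not depend on $L$, $T$ or $\xi$. In case (b) the same is true with $M$ depending on $L$. That case is used only with $L$ fixed.

\stp{5.4}{There are constants $L_0$ and $C_2$ such that, if $L\ge L_0$ and $T\ge C_2L^{2s+1}$, every alternative in (\ref{hyp}) satisfies $\inf_{\beta\in\Theta}\|D_\beta\|_2\ge c(LT)^{-s}$.}

\smallskip\noindent{\it Proof:} Let $v(w)=\vartheta_\xi(w)e^{-|w|^2}$, so that $\|v\|_2\le CT^{-s}$. Put
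$$\zeta(x)=E[e^{-|x+U|^2}]\prod_i\omega(x_i),\qquad\Delta_\beta=g_{\beta_0}-g_\beta.$$
The function $\zeta$ is positive and Schwartz. Its derivative bounds, and its positive lower bound on $[0,1]^p$, are uniform in $L$. Indeed, the law of $U$ does not depend on $L$ in case (a), and it has bounded variance in case (b). By (\ref{inv}),
\begin{align*}
\int D_\beta v&=E[(aS_L+\Delta_\beta)(X)\,v(W)]\\
&=a\int\vartheta_\xi^2S_L^2b_L\zeta+\int\vartheta_\xi^2S_Lb_L\,\Delta_\beta\zeta+\int\vartheta_\xi\,(aS_L+\Delta_\beta)b_L\zeta\\
&=:I_1+I_2+I_3.
\end{align*}

Divide $[0,1]^p$ into cubes of side $1/T$. On each of them, $T^{2s}\vartheta_\xi^2$ has average $\|\varphi\|_2^2$. The function $S_L^2b_L$ is $CL$-Lipschitz, and its integral over $[0,1]^p$ is at least $1/2$. For large $C_2$ it follows that $I_1\ge cL^{-s}T^{-2s}$.

The function $\psi=\vartheta_\xi^2S_Lb_L$ is bounded by $CT^{-2s}$ and changes sign under the shift by $he_1$. Hence $\int\psi F=\frac12\int\psi\,\{F-F(\cdot+he_1)\}$ for every integrable $F$. Applying this $s+1$ times gives
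$$|I_2|\le CT^{-2s}h^{s+1}\|\partial_1^{s+1}(\Delta_\beta\zeta)\|_1\le CL^{-s-1}T^{-2s}.$$

Finally, $s+1$ integrations by parts in $x_p$ give $|I_3|\le CL^{s+1}T^{-2s-1}$. These bounds are uniform in $\beta$, by (g) and the compactness of $\Theta$. For large $L_0$ and $C_2$, we get $|I_2|+|I_3|\le I_1/2$. The Cauchy--Schwarz inequality proves the claim. \done

\medskip
Put $Y^0=g_{\beta_0}(X)+\vep^0$, $Z=(W,Y^0)$ and $\sigma=S_L(X)$. Let $R$ be the product of the law of $Z$ under the design $f_0$ with $\nu$. Let $\delta$ be the total variation distance between $R$ and the law of $(Z,\sigma)$ under $f_0$. Define the probability measure $R_\xi=\{1+\vartheta_\xi(w)\sigma\}R$.

\stp{5.5}{In the setting of Theorem~\ref{lower}, $\delta=0$ if $2\pi L>2+|c_0|$. In the setting of Theorem~\ref{fixed}, $\delta\le C(l)L^{-l}$ for every $l\ge2$. Under the design $f_\xi$, the laws of $(Z,\sigma)$ and $(Z,\sigma')$ are within total variation distance $2\delta$ of $R_\xi$ and $R$, respectively.}

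\smallskip\noindent{\it Proof:} Work first under $f_0$, and condition on $(X_2,\dots,X_p)$.

In case (a), let primes denote the first $p-d$ coordinates. The conditional density of $(X_1,W',Y^0)$ at $(x_1,w',y)$ is
$$F(x_1)=\omega(x_1)\,f_{U'}(w'-x')\,\omega(y-g_{\beta_0}(x)).$$
So the conditional density of $(LX_1\bmod1,W',Y^0)$ at $(u,w',y)$ is $L^{-1}\sum_jF((u+j)/L)$. Replacing the first variable by an independent uniform one changes this density to $\int F$. After that replacement, $\sigma$ has law $\nu$ and is independent of $Z$.

For Theorem~\ref{lower}, the Fourier transform of $F$ is supported in $[-2-|c_0|,2+|c_0|]$. The two densities then coincide by (\ref{poisson}), and $\delta=0$. For Theorem~\ref{fixed}, integrate the last bound in (\ref{poisson}) over $w'$, $y$ and the law of $(X_2,\dots,X_p)$. The result is at most $C(l)L^{-l}$, because the derivatives of $f_{U'}$ are integrable, those of $g$ grow at most polynomially, and $\omega$ is Schwartz.

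In case (b), condition also on $W_1=w_1$ and $Y^0=y$. Put
$$F(x_1)=\omega(x_1)\,\omega(w_1-x_1)\,\omega(y-g_{\beta_0}(x)).$$
The factor $b_L$ is the same at all the possible values $x_1=w_1-jh$. Their probabilities are therefore proportional to $F(w_1-jh)$. At these points $\sigma$ equals $\pm1$ and alternates with $j$. By (\ref{poisson}), the sums over even $j$ and over odd $j$ both equal $L\int F$. So $\sigma$ is a fair sign independent of $Z$, and $\delta=0$.

By (\ref{inv}), changing the design from $f_0$ to $f_\xi$ multiplies the law of $(Z,\sigma)$ by $1+\vartheta_\xi(w)\sigma$, which lies in $[0,2]$. This gives the claim about $R_\xi$. The measures $R_\xi$ and $R$ have the same $Z$-marginal, because $\nu$ has mean zero. This gives the claim about $(Z,\sigma')$. \done

\stp{5.6}{Give $\xi$ the uniform prior under both hypotheses in (\ref{hyp}). For $N\ge n$, the total variation distance between the two resulting laws of all the data is at most
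\begin{equation}\label{tv}
C\big(nN\,T^{-4s-d}\big)^{1/2}+4n\delta.
\end{equation}}
\noindent{\it Proof:} A primary observation is $(Y^0+a\sigma,W)$ under the alternative and $(Y^0+a\sigma',W)$ under the null. These are the same function of $(Z,\sigma)$ and of $(Z,\sigma')$, so it suffices to bound the distance when those pairs are observed. By Step~5.5, replacing their laws by $R_\xi$ and $R$ costs at most $4n\delta$.

Apply Lemma~\ref{coins}, with $P$ the law of $(X,U)$ under $f_0$, and with
$$u_j=\vartheta_j(x)S_L(x),\qquad v_j=\vartheta_j(w)\sigma.$$
These functions have mean zero. Under $f_0$, the vector $z(X)=z(W)$ has a density bounded by $C$; in case (b) this uses (\ref{poisson}). So we may take $\epsilon=CT^{-2s-d}$ and $K=T^d$. Pinsker's inequality now gives (\ref{tv}). \done

\subsection{Proofs of Theorems~\ref{lower} and~\ref{fixed}}

We use the standard mixture argument. If a mixture over $\mathcal P_0$ and a mixture over $\mathcal P_1(\rho)$ are at total variation distance less than $1-\alpha$, then $\rho^*\ge\rho$.

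\medskip\noindent{\it The second term in Theorem~\ref{lower}.} Fix $L\ge L_0$ with $2\pi L>2+|c_0|$, so that $\delta=0$. This fixes the error law and both regression functions. Take $T=\lceil C_3(nN)^{1/(4s+d)}\rceil$. For large $C_3$, Step~5.4 applies and (\ref{tv}) is less than $1-\alpha$. Hence $\rho^*\ge cT^{-s}\ge c(nN)^{-s/(4s+d)}$.

\medskip\noindent{\it The first term in Theorem~\ref{lower}.} This is Ingster's classical argument. Rotate so that $B^\top x$ consists of the last $q$ coordinates. Let $X$ and $\vep$ be standard normal. Let $U$ be standard normal in the first $p-q$ coordinates and zero in the others. Assumption (U) holds because $q\le d$. Compare $\mu=g_{\beta_0}$ with $\mu(x)=g_{\beta_0}(x)+\theta_\xi(B^\top x)$, where (\ref{bumps}) is now used in dimension $q$.

Take $v(w)=\theta_\xi(B^\top w)e^{-|w|^2}$ and $\zeta(x)=f(x)Ee^{-|x+U|^2}$. Integration by parts, as for $I_3$, gives
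\begin{align*}
\int D_\beta v&=\int\theta_\xi(B^\top x)^2\zeta(x)dx+\int\theta_\xi(B^\top x)\Delta_\beta(x)\zeta(x)dx\\
&\ge cT^{-2s}-CT^{-2s-1}.
\end{align*}
Thus $\inf_\beta\|D_\beta\|_2\ge cT^{-s}$ for large $T$.

The validation sample has the same law in all these models. Reveal the covariates $X$ in the primary sample, and let $\chi^2$ be the divergence of the uniform mixture from the null. With $\xi,\xi'$ independent,
$$1+\chi^2=E_{\xi,\xi'}\big[E\exp\{(\theta_\xi\theta_{\xi'})(B^\top X)\}\big]^n\le\exp\big(nT^{-4s}+Cn^2T^{-4s-q}\big).$$
Here we used $e^u\le1+u+u^2$ for $|u|\le1$, $E\theta_j(B^\top X)^2\le CT^{-2s-q}$ and $\cosh u\le e^{u^2/2}$. Take $T=\lceil C_3n^{2/(4s+q)}\rceil$. Since $4s>q$, the exponent is arbitrarily small when $C_3$ is large. Hence $\rho^*\ge cn^{-2s/(4s+q)}$. This proves Theorem~\ref{lower}. Corollary~\ref{cor} follows from Theorems~\ref{upper} and~\ref{lower} by comparing the two terms of (\ref{rate}). \done

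\medskip\noindent{\it Proof of Theorem~\ref{fixed}.} Put
$$\eta'=\min\Big\{\frac\eta s,\ \frac2{(2s+1)(4s+d)}\Big\},$$
and fix an integer $l\ge\max(2,1/\eta')$. Take $L=\lceil C_4n^{\eta'}\rceil$. For large $C_4$ we have $L\ge L_0$ and, by Step~5.5,
$$4n\delta\le4C(l)C_4^{-l}<(1-\alpha)/2.$$
Next take $T=\lceil C_3(nN)^{1/(4s+d)}\rceil$, which is at least $C_3n^{(2s+1)\eta'}$. For large $C_3$, we have $T\ge C_2L^{2s+1}$, and the first term of (\ref{tv}) is less than $(1-\alpha)/2$. Step~5.4 gives
$$\rho_U^*\ge c(LT)^{-s}\ge c_\eta n^{-\eta}(nN)^{-s/(4s+d)}.$$
This completes the proof. \done

\subsection{Proof of Proposition~\ref{small}}

The upper bound is $\rho^*(n,N)\le\rho^*(N,N)\le Cr(N,N)\le CN^{-2s/(4s+d)}$.

For the lower bound, use case (a) of Section~5.3 with the band-limited error law, $\gamma=e_1$ and $L=a=1$. Replace $g_{\beta_0}$ by zero in the definition of $Z$, so that $Z=(W,\vep^0)$ and $c_0=0$. Step~5.5 gives $\delta=0$.

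Let the null model have design $f_0$ and response $Y=\sin(2\pi X_1)+\vep^0=\sigma+\vep^0$. Let the alternatives have design $f_\xi$, departure $G(u)=-\sin(2\pi u)$ and regression error $\sigma'+\vep^0$. Then $\mu=0$ and $Y=\sigma'+\vep^0$. The pair $(Z,\sigma)$ under $f_0$ and the pair $(Z,\sigma')$ under $f_\xi$ both have law $R$. So the primary sample has exactly the same law in all these models, for every $n$.

For the validation sample, apply Lemma~\ref{coins} with an empty first sample and a second sample of size $N$. The divergence of the mixture from the null is at most $CN^2T^{-4s-d}$. In Step~5.4, the integral $\int D_\beta v$ becomes $-(I_1+I_3)$, with $\Delta_\beta$ replaced by zero. Since $I_2$ is absent, the condition $L\ge L_0$ is not needed, and $\|D_\beta\|_2\ge cT^{-s}$ for large $T$. Taking $T=\lceil C_3N^{2/(4s+d)}\rceil$ with $C_3$ large proves the result. \done

\section*{References}
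{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Breunig, C. and Chen, X. (2024). Adaptive, rate-optimal hypothesis testing in nonparametric IV models. {\it Econometrica} {\bf 92}. arXiv:2006.09587.
\item Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. {\it Ann. Statist.} {\bf 35}, 1907--1930.
\item Carroll, R. J., Ruppert, D., Stefanski, L. A. and Crainiceanu, C. M. (2006). {\it Measurement Error in Nonlinear Models}, 2nd ed. Chapman and Hall.
\item Frees, E. W. (1994). Estimating densities of functions of observations. {\it J. Amer. Statist. Assoc.} {\bf 89}, 517--525.
\item Gerber, P. R. and Polyanskiy, Y. (2024). Likelihood-free hypothesis testing. {\it IEEE Trans. Inform. Theory} {\bf 70}. arXiv:2211.01126.
\item Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. {\it Econometric Theory} {\bf 18}, 1139--1171.
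\item Guo, X., Wang, T. and Zhu, L. (2016). Model checking for parametric single-index models: a dimension reduction model-adaptive approach. {\it J. Roy. Statist. Soc. B} {\bf 78}, 1013--1035.
\item Hall, P. and Ma, Y. (2007). Testing the suitability of polynomial models in errors-in-variables problems. {\it Ann. Statist.} {\bf 35}, 2620--2638.
\item Huang, D. and Meyn, S. (2012). Classification with high-dimensional sparse samples. {\it Proc. IEEE Int. Symp. Information Theory}.
\item Ingster, Yu. I. and Suslina, I. A. (2003). {\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Koul, H. L., Xie, C. and Zhu, L. (2016). An adaptive-to-model test for parametric single-index errors-in-variables models. arXiv:1604.08294.
\item Kroll, M. (2019). Rate optimal estimation of quadratic functionals in inverse problems with partially unknown operator and application to testing problems. {\it ESAIM Probab. Stat.} {\bf 23}. arXiv:1805.04345.
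\item Li, B. and Yin, X. (2007). On surrogate dimension reduction for measurement error regression: an invariance law. {\it Ann. Statist.} {\bf 35}, 2143--2172.
\item Marteau, C. and Sapatinas, T. (2017). Minimax goodness-of-fit testing in ill-posed inverse problems with partially unknown operators. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 53}. arXiv:1503.08562.
\item Neumann, M. H. (1997). On the effect of estimating the error density in nonparametric deconvolution. {\it J. Nonparametr. Statist.} {\bf 7}, 307--330.
\item Otsu, T. and Taylor, L. (2021). Specification testing for errors-in-variables models. {\it Econometric Theory} {\bf 37}, 747--768.
\item Sang, S., Lin, S.-B. and Zhu, X. (2026). Spectral regularization for regression specification testing. arXiv:2611.41238.
\item Schick, A. and Wefelmeyer, W. (2004). Root $n$ consistent density estimators for sums of independent random variables. {\it J. Nonparametr. Statist.} {\bf 16}, 925--935.
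\item Schluttenhofer, S. and Johannes, J. (2020). Adaptive minimax testing in inverse Gaussian sequence space models. arXiv:2002.07623.
\item Song, W. (2009). Lack-of-fit testing in errors-in-variables regression model with validation data. {\it Statist. Probab. Lett.} {\bf 79}, 765--773.
\item Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. {\it J. Econometrics} {\bf 75}, 263--289.
\end{list}}

\end{document}
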